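\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Comp}{\mathfrak{C}_T}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Rates for Bandit Control\\ Beyond Linear Policies and Known Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
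A controller that sees only the cost it incurs can attain $\tilde O(\sqrt T)$ regret under adversarial perturbations and strongly convex smooth costs \citep{sunlu}. That guarantee needs an exact model of the system, competes only with linear policies, and leaves the dependence on the dimension open.

We determine the minimax regret without these restrictions. For every stabilized linear system and every nontrivial convex, or star-shaped, class of bounded Lipschitz policies with metric entropy $H$, it is
\[
\sup_{0<r\le1}\min\big\{\sqrt{TH(r)},\ r\,T^{3/4}H(r)^{1/4},\ rT\big\},
\]
whether or not the system is known, up to factors polynomial in $\log T$, the dimensions and the policies' memory. Entropy $r^{-p}$ gives regret $T^{(p+2)/(p+4)}$ for $p\le4$ and $T^{1-1/p}$ for $p\ge4$. For linear policies with $d_u$ inputs and $d_y$ outputs, we give a polynomial-time controller for unknown systems with regret $\tilde O(\min\{d_u\sqrt{d_yT},\,d_uT^{2/3},\,T\})$, and a matching lower bound in all three parameters. The upper bounds rest on a reduction from bandit convex optimization with memory to online regression that places no restriction on the learner's movement.
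\end{abstract}

\section{Introduction}
A feedback controller is classically designed from a model of the plant, a model of the noise and an explicit cost. When these are linear, Gaussian and quadratic, the optimal controller is linear and can be computed in advance. Online non-stochastic control \citep{agarwal} keeps only the first of these structural assumptions. The plant is a partially observable linear time-invariant system
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0,
\end{equation}
and an adversary chooses the perturbations $w_t$, the observation noises $e_t$ and the costs $c_t$. At time $t$ the controller observes $y_t\in\R^{d_y}$ and applies $u_t\in\R^{d_u}$. Under bandit feedback it then learns the number $c_t(y_t,u_t)$ and nothing else about $c_t$. Its regret against a policy class $\Pi$ is
\begin{equation}
\Reg=\sum_{t=1}^Tc_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(y_t^\pi,u_t^\pi),
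\end{equation}
where $(y^\pi_t,u^\pi_t)$ is the trajectory that $\pi$ would have produced.

For strongly convex smooth costs, a sequence of papers \citep{cassel,snh,suggala} led to the theorem of \citet{sunlu}: regret $\tilde O(\sqrt T)$ is attainable with bandit feedback, adversarial perturbations and non-quadratic costs together. Two classical restrictions remain in that theorem. The controller must be given $(A,B,C)$, and $\Pi$ consists of linear policies. The second matters because a linear policy need not be close to optimal once the cost is not quadratic. This suggests the following question.

\begin{quote}
\emph{What is the optimal regret of bandit control against a given, possibly nonlinear, policy class, and how much of it is due to not knowing the system?}
\end{quote}

We answer it for strongly convex smooth costs. Our main result, Theorem~\ref{thm:main}, expresses the minimax regret through the metric entropy of the policy class. Its lower bound holds for each system and each star-shaped class separately, even when the system is known. Its upper bound is attained without knowing the system. The rate has a phase transition at entropy exponent $4$, beyond which it equals the rate of full-information online regression.

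Two further results have sharp dependence on the dimension. Against the usual linear benchmark, the minimax regret is $\tilde\Theta(\min\{d_u\sqrt{d_yT},d_uT^{2/3},T\})$, and it is attained in polynomial time on unknown systems (Theorem~\ref{thm:linear}). To our knowledge, no $\tilde O(\sqrt T)$ bound was available for bandit control of an unknown system under fully adversarial perturbations, even with quadratic costs. Against $N$ arbitrary feedback policies with bounded trajectories on a known system, the regret is $\tilde O(\sqrt{d_uT\log N})$ (Corollary~\ref{cor:feedback}).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
&Regret&Perturbation&Feedback&System&Policies\\\hline
\citet{simchowitz}&$\mathrm{poly}(d)\sqrt T$&adversarial&full&unknown&linear\\\hline
\citet{xu}&$\log N$&adversarial&full&known&$N$ nonlinear\\\hline
\citet{li}&$N^{1/3}T^{2/3}$&adversarial&bandit&unknown&$N$ nonlinear\\\hline
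\citet{snh}&$\mathrm{poly}(d)\sqrt T$&semi-adv.&bandit&unknown&linear\\\hline
\citet{sunlu}&$\mathrm{poly}(d)\sqrt T$&adversarial&bandit&known&linear\\\hline
Theorem~\ref{thm:main}&$\Comp(\F)$, tight&adversarial&bandit&unknown&nonlinear class $\F$\\\hline
Theorem~\ref{thm:linear}&$d_u\sqrt{d_yT}\wedge d_uT^{2/3}$, tight&adversarial&bandit&unknown&linear\\\hline
\end{tabular}
\caption{Comparison of results, without logarithmic factors in $T$. The complexity $\Comp$ is defined in \eqref{eq:comp}. \citet{snh} need quadratic costs. \citet{li} need neither linear dynamics nor convex costs.}
\end{table}

\subsection{Technical Overview}
There are four obstacles.
\begin{enumerate}
\item \textbf{A general class has no parameters to perturb.} Earlier $\sqrt T$ bandit controllers move slowly in a convex parameter space and perturb the parameters. We use instead that the \emph{total} cost is strongly convex in the \emph{whole input sequence}. Perturbing the input at one round estimates one block of its gradient, after a short delay. What remains is a memoryless regression problem, with no movement cost.

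\item \textbf{Model error reacts to exploration.} With an inexact model, the inputs that we compute for a policy depend on our own recent exploration. A direct analysis pays $\eps T$ for model error $\eps$ and ends at $T^{2/3}$. We add the candidate models to the benchmark, so that one comparator is essentially exact. The model error then only biases the gradient estimates, which costs $\eps^2T$.

\item \textbf{Covering the class is not enough.} A single cover gives $T^{(p+1)/(p+2)}$ for entropy $r^{-p}$. We write a policy as a telescoping sum over scales, draw \emph{one} scale at random, and magnify the increment at that scale by the inverse of its probability. The resulting random policy is unbiased, so smoothness charges only its variance. The expensive fine scales are rarely drawn.

\item \textbf{Regret can be negative.} A controller that learns the costs can leave the class and beat it, so a lower bound cannot just count mistakes. We construct costs on which the price of exploration always exceeds its expected return.
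\end{enumerate}

\subsection{Related Work}
Bandit non-stochastic control was introduced by \citet{cassel} and \citet{gradu}. Perturbing inputs rather than parameters goes back to \citet{williams}. \citet{ghai} used it to obtain regret $\tilde O(d_u^{4/3}T^{2/3})$ against linear policies for smooth convex costs, given a signal that reveals the perturbations. Our gradient estimate is a variant of theirs and of that of \citet{flaxman}.

With full information, \citet{ssh} introduced disturbance response controllers, and \citet{foster} traded memory for delay under known quadratic costs. \citet{simchowitz} exploited the invertibility of the map from inputs to trajectories, and showed that model error can enter quadratically if the linear benchmark is enlarged. We use both ideas, and a matrix form of his Semi-ONS update. \citet{xu} treats general policy classes with full information and known dynamics.

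Without dynamics, \citet{rakhlin} found the full-information rates of online nonparametric regression, and \citet{cggg} studied chaining under partial feedback. Nonparametric contextual bandits with curved losses were studied by \citet{chen} and \citet{akhavan} under regularity of the loss in the context, which we do not assume. The exponent $(p+2)/(p+4)$ appears in the stochastic pricing model of \citet{chen}.

Several tools are borrowed. We handle delay with interleaved copies \citep{weinberger}, aggregate experts with Prod \citep{prod,gaillard}, and use curvature to cancel variance as in \citet{hoeven}. Our random scale adapts the single-term Monte Carlo estimator of \citet{rhee}. The lower bound combines the trade-off of \citet{shamir} with the pairing argument of \citet{alon}, and its trees resemble the gapped trees of \citet{jia}.

\section{Preliminary}
\subsection{Online non-stochastic control with bandit feedback}
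The controller is given a stabilizing gain $K$, which may be zero for a stable plant. We call $v_t=u_t-Ky_t$ the \emph{input}. The \emph{signal} $s_t$ is the observation that would occur if all inputs were zero. By linearity,
\begin{equation}\label{eq:markov}
y_t=s_t+\sum_{i\ge1}G^{[i]}v_{t-i},\qquad G^{[i]}=C(A+BKC)^{i-1}B,
\end{equation}
where all sequences vanish for $t\le0$. We abbreviate this as $y=s+G*v$.

\begin{assumption}[Cost curvature and regularity]\label{a:cost}
Each $c_t$ is twice continuously differentiable, with $\alpha I\preceq\nabla^2c_t\preceq\beta I$ for some $\alpha>0$, and $|c_t(0)|,\|\nabla c_t(0)\|\le G_c$.
\end{assumption}
\begin{assumption}[Stability]\label{a:stab}
For some $\kappa\ge1$ and $\gamma\in(0,1)$, we have $\|K\|_\op\le\kappa$ and $\|G^{[i]}\|_\op\le\kappa(1-\gamma)^i$ for all $i\ge1$.
\end{assumption}
\begin{assumption}[Bounded oblivious adversary]\label{a:adv}
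The sequence $(c_t,w_t,e_t)_{t\le T}$ is fixed in advance, and $\|s_t\|\le1$ for all $t$.
\end{assumption}

Strong stabilizability and bounded noise imply the bounds in the last two assumptions after rescaling. Our upper bounds use Assumption~\ref{a:cost} only on a ball of constant radius. The gradient condition of \citet{sunlu} forces $\nabla c_t(0)=0$. We also allow costs that track a target, and our lower bounds use such costs.

\begin{definition}[Nonlinear disturbance response controllers]
A map $F:\B_{d_y}^h\to\R^{d_u}$ defines the policy with window $h$ whose inputs are $v^F_t=F(s_{t-h+1:t})$. For $R,L\ge1$, a class $\F$ of such maps is \emph{$(R,L)$-regular} if every $F\in\F$ satisfies $\|F\|_\infty\le R$ and $\|F(x)-F(x')\|\le L\|x-x'\|_\infty$. It is \emph{star-shaped} if some $F^\circ\in\F$ has $(1-\lambda)F^\circ+\lambda F\in\F$ for all $F\in\F$ and $\lambda\in[0,1]$.
\end{definition}

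The usual linear class $\mathcal M(h,R)$ has $v_t=\sum_{j=0}^{h-1}M^{[j]}s_{t-j}$ with $\sum_j\|M^{[j]}\|_\op\le R$. It is convex and $(R,R)$-regular. Every convex class is star-shaped, and so is a class of neural networks with norm-bounded weights and a linear last layer.

\begin{definition}[Complexity]
Let $H(r)$ be the logarithm of the largest size of an $r$-separated subset of $\F$, meaning one in which $\|F-F'\|_\infty>r$ for all distinct $F,F'$. It is finite for regular classes. Set
\begin{equation}\label{eq:comp}
\Comp(\F)=\sup_{0<r\le1}\min\big\{\sqrt{TH(r)},\ r\,T^{3/4}H(r)^{1/4},\ rT\big\}.
\end{equation}
\end{definition}

\subsection{Bandit convex optimization with memory (BCO-M)}
At round $t$ a learner plays $v_t\in D\B_d$, where $D\ge2$, and observes the scalar $f_t(v_{1:t})$. The differentiable losses $f_t$ are fixed in advance. Write $J(v)=\sum_{t\le T}f_t(v_{1:t})$, and let $\nabla_i$ be the gradient in $v_i$.

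\begin{assumption}[Curvature and fading memory]\label{a:bcom}
On $(D\B_d)^T$, the function $J$ is $\mu$-strongly convex, $|f_t|\le\Lambda$, and for all $i\le t$,
\[
\|\nabla_if_t(v)\|\le\Lambda\gamma(1-\gamma)^{t-i},\qquad
\|\nabla_if_t(v)-\nabla_if_t(v')\|\le\Lambda\gamma(1-\gamma)^{t-i}\|v_{1:t}-v'_{1:t}\|_\infty .
\]
\end{assumption}

Since $\sum_{j\ge0}\gamma(1-\gamma)^j=1$, each gradient block of a sum of distinct losses is bounded by $\Lambda$ and is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Integrating along a segment gives
\begin{align}
|J(v')-J(v)|&\le\Lambda\textstyle\sum_t\|v'_t-v_t\|,\label{eq:lip}\\
J(v')&\le J(v)+\ip{\nabla J(v)}{v'-v}+\tfrac12\Lambda T\|v'-v\|_\infty^2.\label{eq:smooth}
\end{align}

\begin{definition}[Reactive expert]
An \emph{expert} is a sequence of maps $b_t(v_{1:t-1})\in(D-1)\B_d$, fixed in advance. The learner sees the value of $b_t$, called the advice, before round $t$. The expert is \emph{$\eps$-reactive} if always
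\[
\|b_t(v_{1:t-1})-b_t(v'_{1:t-1})\|\le\eps\|v_{1:t-1}-v'_{1:t-1}\|_\infty .
\]
\end{definition}

A fixed convex combination of $\eps$-reactive experts is $\eps$-reactive.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, and $\B_d$ and $\mathbb S_{d-1}$ for its unit ball and sphere. For a sequence of vectors or a vector-valued map, $\|\cdot\|_\infty$ is the supremum of the Euclidean norms of its values. The symbols $O$ and $\Omega$ hide polynomial dependence on $\alpha,\beta,G_c,\kappa,\gamma,R,L,\mu,\Lambda,D$ and their inverses, all of which the learner knows. A tilde also hides powers of $\log(Thd_ud_y)$. No polynomial dependence on $h$ or on a dimension is hidden. We take $T\ge2$.

\section{Bandit Convex Optimization with Memory and Reactive Experts}
\subsection{BCO-M algorithm}
Algorithm~\ref{alg:bcom} wraps a deterministic base learner. At each of its turns, the base learner selects an expert using only the advice and gradient estimates of its earlier turns. We set $f_t=0$ for $t>T$.

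\begin{algorithm}[ht]
\caption{BCO-M by input perturbation}\label{alg:bcom}
\textbf{Input:} exploration radius $\delta$, memory parameter $m$, base learner.
\begin{algorithmic}[1]
\STATE Start $2m$ copies of the base learner.
\FOR{$t=1,\dots,T$}
\STATE Copy $t\bmod 2m$ selects an expert. Let $a_t$ be its advice for round $t$.
\STATE Draw $\xi_t$ uniformly from $\mathbb S_{d-1}$, play $v_t=a_t+\delta\xi_t$, and observe $f_t(v_{1:t})$.
\STATE After round $t+m-1$, give this copy the estimate $\hat g_t=\frac d\delta\big(\sum_{i=t}^{t+m-1}f_i(v_{1:i})\big)\xi_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[BCO-M regret guarantee]\label{thm:bcom}
Let Assumption~\ref{a:bcom} hold and let $0\le\eps\le1$.
\begin{enumerate}
\item[(a)] Suppose that $(1-\gamma)^m\le\delta\le1$ and that the base learner selects only $\eps$-reactive experts. Let each $b_t\in D\B_d$ be a function of $\xi_{1:t-1}$. Then Algorithm~\ref{alg:bcom} satisfies
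\[
\E[J(v)-J(b)]\le\E\sum_{t=1}^T\Big[\ip{\hat g_t}{a_t-b_t}-\frac\mu4\|a_t-b_t\|^2\Big]+3\Lambda\delta^2T+\frac{\Lambda^2}{\mu}(5\delta+m\eps)^2T.
\]
\item[(b)] Given $N$ experts that are $\eps$-reactive, there is a learner such that
\[
\E[J(v)-J(b)]\le\tilde O\big(\sqrt{dT\log N}+\eps^2T\big),
\]
where $b$ is the advice of any one of them along the run.
\end{enumerate}
\end{theorem}

The sum in (a) is the offset regret that online least-squares algorithms control. It has no memory, and consecutive $a_t$ may be far apart. The theorem uses neither affine memory nor time invariance.

\subsection{Proof Sketch}
\paragraph{Step 1: linearize the total loss.} Strong convexity at the played sequence bounds $J(v)-J(b)$ by a sum over rounds. The $t$-th term involves $\nabla_tJ(v)$ and a negative square.

\paragraph{Step 2: bound the bias.} The experts selected for the next $m$ rounds do not depend on $\xi_t$, and their advice depends on it only through the factor $\eps$. A reflection argument shows that $\hat g_t$ estimates $\nabla_tJ(v)$ with bias $O(\delta+m\eps)$. Half of the negative square absorbs this bias at the price of its square.

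\paragraph{Step 3: cancel the variance.} In any direction fixed before round $t$, the estimate has second moment $\tilde O(d/\delta^2)$. The other half of the negative square cancels it in the Prod bound. This leaves $\tilde O(d\log N/\delta^2+\delta^2T+\eps^2T)$. Appendix~\ref{app:bcom} has the full proof.

\section{Minimax Regret for Bandit Non-stochastic Control}
Assumptions~\ref{a:cost}--\ref{a:adv} hold throughout this section, and $D=R+4$. Let $z_t(v)=(y_t,u_t)$ be the trajectory produced by the inputs $v$.

\begin{lemma}[Control reduction]\label{lem:red}
The losses $f_t(v_{1:t})=c_t(z_t(v))$ satisfy Assumption~\ref{a:bcom} with $d=d_u$, $\mu=\alpha/(1+\kappa^2)$ and $\Lambda=O(1)$.
\end{lemma}

If the system is known, each policy is a $0$-reactive expert. Otherwise we first estimate $G$ coarsely, and then use one expert for each pair of a policy and a model near the estimate.

\begin{lemma}[Finite classes]\label{lem:finite}
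Let $\G$ be a finite $(R+3,L')$-regular class. If the system is known, some controller has expected regret $\tilde O(\sqrt{d_uT\log|\G|})$ against $\G$. If it is unknown, some controller has expected regret
\[
\tilde O\big(\sqrt{d_uT\log|\G|}+d_u\sqrt{d_yT}+L'd_u\sqrt T\big).
\]
The hidden factors do not depend on $L'$.
\end{lemma}

Algorithm~\ref{alg:control} applies this lemma to a random finite class, whose members need not lie in $\F$.

\begin{algorithm}[ht]
\caption{Bandit control at a random scale}\label{alg:control}
\textbf{Input:} policy class $\F$, horizon $T$, stabilizing gain $K$.
\begin{algorithmic}[1]
\STATE Set $\rho=\sqrt{(\Comp(\F)+1)/T}$. If $\rho>1$, play $v_t=0$ throughout and stop.
\STATE Set $n=\lfloor\log_2(1/\rho)\rfloor$. For $0\le j\le n$, let $r_j=2^{-j}\rho$ and let $\F_j$ be a largest $r_j$-separated subset of $\F$.
\STATE Set $\G_0=\F_0$ and, for $1\le j\le n$,
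\[
\G_j=\big\{F_0+4^j(F'-F''):F_0\in\F_0,\ F'\in\F_j,\ F''\in\F_{j-1},\ \|F'-F''\|_\infty\le3r_j\big\}.
\]
\STATE Draw $j$ with probability $q_j$, where $q_j=4^{-j}$ for $1\le j\le n$ and $q_0=1-\sum_{j=1}^nq_j$.
\STATE Run the controller of Lemma~\ref{lem:finite} on $\G_j$ for all $T$ rounds.
\end{algorithmic}
\end{algorithm}

For the lower bounds we assume that $G_c$ is at least a constant determined by $\alpha,\kappa,\gamma,R$, so that a cost can be centered on a policy's trajectory.

\begin{theorem}[Minimax regret of bandit control]\label{thm:main}
Let $\F$ be an $(R,L)$-regular class with window $h$.
\begin{enumerate}
\item[(a)] Without knowing $(A,B,C)$, Algorithm~\ref{alg:control} guarantees
\[
\E[\Reg]\le\tilde O\big(\sqrt{d_u}\,\Comp(\F)+d_u\sqrt{d_yT}\big).
\]
If the system is known, the second term can be replaced by $\sqrt{d_u}$.
\item[(b)] Let $\F$ be star-shaped and $T\ge2h$. For every system satisfying Assumption~\ref{a:stab} and every controller, even one that knows the system, there are admissible noises and quadratic costs with
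\[
\E[\Reg]\ge\tilde\Omega\Big(\frac{\Comp(\F)}{h\sqrt{d_u+d_y}}\Big)-O(1).
\]
\end{enumerate}
\end{theorem}

If $\F$ has diameter greater than $T^{-1/4}$, then $r=T^{-1/4}$ in \eqref{eq:comp} gives $\Comp(\F)\ge\sqrt{T\log2}$. So in the regime $h,d_u,d_y\le\mathrm{poly}(\log T)$ of \citet{sunlu}, every such star-shaped class has minimax regret $\tilde\Theta(\Comp(\F))$, for known and unknown systems alike.

\begin{corollary}[Nonparametric rates]
Fix $h,d_u,d_y$ and a regular star-shaped class with $H(r)\asymp r^{-p}$ as $r\to0$. For known and for unknown systems, the minimax regret is
\[
\tilde\Theta\big(T^{\frac{p+2}{p+4}}\big)\ \text{ if }0<p\le4,\qquad\qquad\tilde\Theta\big(T^{1-\frac1p}\big)\ \text{ if }p\ge4 .
\]
\end{corollary}
\begin{proof}
The three terms in \eqref{eq:comp} have orders $\sqrt T r^{-p/2}$, $T^{3/4}r^{1-p/4}$ and $rT$. For $p\le4$, only the first decreases in $r$. It meets the second at $r=T^{-1/(p+4)}$, where the third is larger. For $p\ge4$, only the third increases. It meets the second at $r=T^{-1/p}$, where the first is larger.
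\end{proof}

For example, a H\"older ball of smoothness $\sigma\ge1$ has $p=hd_y/\sigma$ \citep{kolmogorov}. Full-information online regression has rates $T^{p/(p+2)}$ for $p\le2$ and $T^{1-1/p}$ for $p\ge2$ \citep{rakhlin}. Bandit control therefore has a strictly larger exponent than regression exactly when $p<4$.

For linear policies we obtain an efficient algorithm and the exact dependence on the dimensions.

\begin{theorem}[Linear policies]\label{thm:linear}
Let $\F=\mathcal M(h,R)$ and $\mathfrak r=\min\{d_u\sqrt{d_yT},\ d_uT^{2/3},\ T\}$.
\begin{enumerate}
\item[(a)] A polynomial-time controller that does not know $(A,B,C)$ has expected regret $\tilde O(\sqrt h\,\mathfrak r)$.
\item[(b)] For every system satisfying Assumption~\ref{a:stab} and every controller, even one that knows the system, some admissible noises and quadratic costs force expected regret $\Omega(\mathfrak r)$.
\end{enumerate}
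\end{theorem}

The bounds match for the standard window $h=\mathrm{poly}(\log T)$.

Finally, the benchmark need not be given in disturbance response form. In closed loop with the true system, a deterministic policy $u_t=Ky_t+\pi_t(y_{1:t})$ produces inputs $v^\pi=\Psi^\pi(s)$ for some causal map $\Psi^\pi$.

\begin{corollary}[Feedback policies]\label{cor:feedback}
Let $\Pi$ be a set of $N$ such policies, with $\|\Psi^\pi(s)\|_\infty\le R$ whenever $\|s\|_\infty\le1$. If the system is known, expected regret $\tilde O(\sqrt{d_uT\log N})$ is attainable. If in addition every $\Psi^\pi$ is $L$-Lipschitz for $\|\cdot\|_\infty$ on all sequences, then $\tilde O(\sqrt{d_uT(\log N+d_ud_y)})$ is attainable without knowing the system.
\end{corollary}

\section{Conclusion}
For strongly convex smooth costs, the minimax regret of bandit non-stochastic control is determined by the entropy of the policy class, and knowing the system does not change the rate. For linear policies the optimal rate in $d_u$, $d_y$ and $T$ is attained efficiently.

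Some limitations remain. All guarantees are in expectation, and the random scale of Algorithm~\ref{alg:control} relies on this, so high-probability rates for large classes may differ. That algorithm is also not efficient in general. We assume a known stabilizing gain and have not optimized the dependence on $\gamma$ or $\beta/\alpha$. For classes that are not star-shaped the upper bound holds, but we do not have a matching complexity measure.

\appendix

\section{Proof of Theorem~\ref{thm:bcom}}\label{app:bcom}
\subsection{Bias of the Gradient Estimate}
Let $g_t=\nabla_tJ(v)$, evaluated at the played sequence. Let $\E_t$ denote expectation over $\xi_t$ alone, with all other $\xi_j$ held fixed.

\begin{lemma}\label{lem:bias}
Under the hypotheses of part (a), $\|\E_t[\hat g_t-g_t]\|\le\Lambda(5\delta+m\eps)$ and $\E_t\ip{g_t}{\xi_t}\le3\Lambda\delta$.
\end{lemma}
\begin{proof}
Let $v(\xi)$ be the played sequence when $\xi_t=\xi$. The expert for round $i$ is selected from the data of turns up to $i-2m$, so it is determined by $\xi_{1:i-m-1}$. For $i<t+m$ it therefore does not depend on $\xi$. Hence $v_i(\xi)=v_i(\xi')$ for $i<t$, and $v_t(\xi)-v_t(\xi')=\delta(\xi-\xi')$. By reactivity, $\eps\le1$ and induction on $i$,
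\begin{equation}\label{eq:react}
\|v_i(\xi)-v_i(\xi')\|\le\eps\delta\|\xi-\xi'\|\qquad(t<i<t+m).
\end{equation}

Let $\varphi=\sum_{i=t}^{t+m-1}f_i$, which depends only on the plays before round $t+m$. Fix $\xi^0\in\mathbb S_{d-1}$ and put $\bar g=\nabla_t\varphi(v(\xi^0))$. On those rounds, all the $v(\xi)$ are within $2\delta$ of $v(\xi^0)$. So $\|\nabla_t\varphi-\bar g\|\le2\Lambda\delta$ on their convex hull. Also $\|\nabla_tJ-\nabla_t\varphi\|\le\Lambda(1-\gamma)^m\le\Lambda\delta$ everywhere. Thus
\begin{equation}\label{eq:gbar}
\|g_t-\bar g\|\le3\Lambda\delta .
\end{equation}
Since $\E_t\xi_t=0$, the second claim follows.

Put $\chi(\xi)=\varphi(v(\xi))-\delta\ip{\bar g}{\xi}$. Integrate $\nabla\varphi$ along the segment from $v(\xi')$ to $v(\xi)$ and use \eqref{eq:react}. This gives
\[
|\chi(\xi)-\chi(\xi')|\le L_\chi\|\xi-\xi'\|,\qquad L_\chi=\Lambda\delta(2\delta+m\eps).
\]
For a unit vector $e$, the reflection $\xi'=\xi-2\ip{\xi}{e}e$ has the same law as $\xi$. Therefore
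\[
\E[\chi(\xi)\ip\xi e]=\tfrac12\E[(\chi(\xi)-\chi(\xi'))\ip\xi e]\le L_\chi\E\ip\xi e^2=L_\chi/d .
\]
As $\E[d\,\xi\xi^\top]=I$, we obtain $\|\E_t\hat g_t-\bar g\|=\frac d\delta\|\E[\chi(\xi)\xi]\|\le\Lambda(2\delta+m\eps)$. Adding \eqref{eq:gbar} proves the first claim.
\end{proof}

\subsection{Reduction}
On every run, strong convexity gives
\[
J(v)-J(b)\le\sum_t\Big[\ip{g_t}{a_t-b_t}+\delta\ip{g_t}{\xi_t}-\frac\mu2\|a_t-b_t+\delta\xi_t\|^2\Big].
\]
The vector $a_t-b_t$ does not depend on $\xi_t$, so $\E_t\|a_t-b_t+\delta\xi_t\|^2\ge\|a_t-b_t\|^2$. By Lemma~\ref{lem:bias}, the middle term has expectation at most $3\Lambda\delta^2$, and
\[
\E_t\ip{g_t-\hat g_t}{a_t-b_t}\le\Lambda(5\delta+m\eps)\|a_t-b_t\|\le\frac{\Lambda^2}{\mu}(5\delta+m\eps)^2+\frac\mu4\|a_t-b_t\|^2 .
\]
Summing over $t$ proves part (a).

\subsection{Finitely Many Experts}
If $N=1$, follow the expert. If $d\log N>T$, part (b) follows from $|f_t|\le\Lambda$. Otherwise set
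\[
\delta=\Big(\frac{d\log N}T\Big)^{1/4},\qquad m=\Big\lceil\frac{\log(2T)}\gamma\Big\rceil,\qquad
\eta=\min\Big\{\frac{\mu\delta^2}{4m^2\Lambda^2d},\ \frac{\delta}{4Dm\Lambda d}\Big\}.
\]
Each copy keeps weights $W(j)$, initially $1$, and selects the mixture of the experts with probabilities proportional to $W$. Let $b_t^j$ be the advice of expert $j$, and put $\varrho_t(j)=\ip{\hat g_t}{a_t-b_t^j}$. On receiving $\hat g_t$, the copy multiplies $W(j)$ by $1+\eta\varrho_t(j)$.

Since $\|\hat g_t\|\le m\Lambda d/\delta$, we have $|\eta\varrho_t(j)|\le\frac12$. Since $\sum_jW(j)\varrho_t(j)=0$, the total weight stays equal to $N$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, and sum over the copies:
\[
\sum_t\varrho_t(j)\le\frac{2m\log N}\eta+\eta\sum_t\varrho_t(j)^2 .
\]
Moreover,
\[
\eta\,\E_t\varrho_t(j)^2\le\eta\Big(\frac{m\Lambda d}\delta\Big)^2\E_t\ip{\xi_t}{a_t-b^j_t}^2\le\frac\mu4\|a_t-b_t^j\|^2 .
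\]
So the expected sum in part (a) is at most $2m\log N/\eta=\tilde O(d\log N/\delta^2)$. Part (b) follows from the choice of $\delta$. \qed

\section{Proofs of Lemmas~\ref{lem:red} and~\ref{lem:finite} and Corollary~\ref{cor:feedback}}\label{app:red}
\subsection{Proof of Lemma~\ref{lem:red}}
By \eqref{eq:markov}, $z_t(v)=(s_t,Ks_t)+\sum_{i\ge0}\bar G^{[i]}v_{t-i}$, where $\bar G^{[0]}=[0;I]$ and $\bar G^{[i]}=[I;K]G^{[i]}$ for $i\ge1$. We have $\|\bar G^{[i]}\|_\op\le\Gamma\gamma(1-\gamma)^i$ with $\Gamma=2\kappa^2/\gamma$. The identity $v_t=[-K\ \ I]z_t(v)$ and Young's convolution inequality give
\begin{equation}\label{eq:twosided}
\frac1{1+\kappa^2}\sum_t\|v_t-v'_t\|^2\le\sum_t\|z_t(v)-z_t(v')\|^2\le\Gamma^2\sum_t\|v_t-v_t'\|^2 .
\end{equation}
The left inequality shows that $J$ is $\mu$-strongly convex. For inputs in $D\B_{d_u}$ we have $\|z_t(v)\|\le2\kappa+\Gamma D$, so $c_t$ and $\nabla c_t$ are $O(1)$ at $z_t(v)$. The gradient bounds follow from
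\[
\nabla_if_t=(\bar G^{[t-i]})^\top\nabla c_t(z_t(v)),\qquad\|z_t(v)-z_t(v')\|\le\Gamma\|v_{1:t}-v'_{1:t}\|_\infty .\tag*{\qed}
\]

\subsection{Coarse Identification}\label{app:id}
From now on $m=\lceil\gamma^{-1}\log(2\kappa T^2/\gamma)\rceil$, so that $\sum_{i>m}\|G^{[i]}\|_\op\le T^{-2}$. A \emph{model} is a sequence $G'$ with $G'^{[i]}=0$ for $i>m$. Write $\|G'\|_{1,F}=\sum_{i=1}^m\|G'^{[i]}\|_F$.

\begin{lemma}\label{lem:id}
For $0<\eps\le1$ there is $T_0=\tilde O(d_u^2/\eps^2)$ such that, if $T_0\le T$, playing independent uniform unit vectors for $T_0$ rounds yields a model $\hat G$ with $\|\hat G-G\|_{1,F}\le\eps$ with probability at least $1-1/T$.
\end{lemma}
\begin{proof}
Let $T_0=n_0+m$ and $\hat G^{[i]}=\frac{d_u}{n_0}\sum_{t=1}^{n_0}y_{t+i}v_t^\top$ for $i\le m$. By \eqref{eq:markov},
\[
n_0(\hat G^{[i]}-G^{[i]})=\sum_td_us_{t+i}v_t^\top+\sum_tG^{[i]}(d_uv_tv_t^\top-I)+\sum_{j\ne i}\sum_td_uG^{[j]}v_{t+i-j}v_t^\top .
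\]
Each sum over $t$ is a martingale, when a term is revealed together with its latest input. The increments have Frobenius norm at most $d_u$, $d_u\|G^{[i]}\|_\op$ and $d_u\|G^{[j]}\|_\op$, respectively.

A martingale in a Hilbert space with $n_0$ increments of norm at most $a$ exceeds $x$ in norm with probability at most $2\exp(-x^2/(2n_0a^2))$ \citep[Theorem 3.5]{pinelis}. There are at most $mT$ nonzero martingales. With probability at least $1-1/T$, therefore,
\[
\|\hat G-G\|_{1,F}\le md_u(1+\kappa/\gamma)\sqrt{2\log(2mT^2)/n_0}.
\]
Choose the least $n_0$ that makes this at most $\eps$.
\end{proof}

We use the lemma as follows. Our controllers keep their inputs in $D\B_{d_u}$, so their regret is $O(T)$ on every run. The failure event thus costs $O(1)$, and if $T_0\ge T$ the regret is trivially $O(T_0)$. Conditionally on the first $T_0$ inputs, the remaining rounds satisfy Assumption~\ref{a:bcom} with the same constants. By \eqref{eq:lip}, replacing the first $T_0$ inputs of a comparator by ours changes its cost by $O(T_0)$. It therefore suffices to add $O(T_0)$ and analyze the remaining rounds for a fixed $\hat G$ with $\|\hat G-G\|_{1,F}\le\eps$.

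\subsection{Proof of Lemma~\ref{lem:finite}}
If the system is known, $s=y-G*v$ is computable. Each $F\in\G$ is then a $0$-reactive expert, and Theorem~\ref{thm:bcom}(b) applies.

Suppose it is unknown. We may assume $36L'd_u\le\sqrt T$, since otherwise the claimed bound is $\Omega(T)$. Put $\eps^2=d_u/(L'\sqrt T)$, so that $\eps\ge T^{-1/2}$ and $6L'\eps\le1$. Run Lemma~\ref{lem:id}, which takes $T_0=\tilde O(L'd_u\sqrt T)$ rounds. Let $\mathcal N$ be a $T^{-2}$-net of the ball $\{G':\|G'-\hat G\|_{1,F}\le\eps\}$, contained in it, with $|\mathcal N|\le(3T^2)^{md_ud_y}$.

The expert $(F,G')\in\G\times\mathcal N$ computes the sequence
\[
y-G'*v=s+(G-G')*v,
\]
projects each term onto $\B_{d_y}$, and applies $F$ to the last $h$ terms. Since $\sum_i\|G^{[i]}-G'^{[i]}\|_\op\le2\eps+T^{-2}\le3\eps$, this expert is $3L'\eps$-reactive. For the net point closest to $G$, the same sum is at most $2T^{-2}$. The advice is then always within $2DL'T^{-2}$ of $v^F_t$, which changes the cost by $O(1)$ by \eqref{eq:lip}. Theorem~\ref{thm:bcom}(b) bounds the regret by
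\[
\tilde O\Big(T_0+\sqrt{d_uT(\log|\G|+d_ud_y)}+L'^2\eps^2T\Big),
\]
and $L'^2\eps^2T=L'd_u\sqrt T$. \qed

\subsection{Proof of Corollary~\ref{cor:feedback}}
For a known system, $v^\pi_t$ is computable from $s_{1:t}$ by simulation, so $\pi$ is a $0$-reactive expert.

For an unknown system, repeat the previous proof with $L'=L$ and different experts. The expert $(\pi,G')$ recursively computes $b_t=\pi_t(\tilde y_{1:t})$, where $\tilde y=y+G'*(b-v)$, and advises the projection of $b_t$ onto $R\B_{d_u}$. Since $\tilde y=[s+(G'-G)*(b-v)]+G*b$, we have
\[
b=\Psi^\pi\big(s+(G'-G)*(b-v)\big).
\]
For two input sequences $v,v'$, causality gives
\[
\|b_{1:t}-b'_{1:t}\|_\infty\le3L\eps\big(\|b_{1:t}-b'_{1:t}\|_\infty+\|v_{1:t-1}-v'_{1:t-1}\|_\infty\big).
\]
As $3L\eps\le\frac12$, the expert is $6L\eps$-reactive. For the net point closest to $G$, the same identity gives $\|b-v^\pi\|_\infty\le2LT^{-2}(\|b-v^\pi\|_\infty+R+D)$. Hence $\|b-v^\pi\|_\infty=O(T^{-2})$, and we conclude as before. \qed

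\section{Proof of Theorem~\ref{thm:main}}
\subsection{Upper Bound}
If $\rho>1$, the regret is $O(T)=O(\Comp(\F)+1)$. Assume $\rho\le1$. Then $n\le\log_2T$ and $\rho^2\le r_n<2\rho^2$. The class $\G_j$ is $(R+3,\,3\cdot4^jL)$-regular, because $4^j\cdot3r_j=3\cdot2^j\rho\le3$. Also $\log|\G_j|\le3H(r_j)$.

\paragraph{An unbiased random comparator.} Fix $F\in\F$. By maximality of $\F_j$, there is $F_j\in\F_j$ with $\|F_j-F\|_\infty\le r_j$. Put $\Phi_0=F_0$ and $\Phi_j=F_0+4^j(F_j-F_{j-1})$ for $j\ge1$. Then $\Phi_j\in\G_j$, and
\[
\sum_{j=0}^nq_j\Phi_j=F_n,\qquad\|\Phi_j-F_n\|_\infty\le2\rho+3\cdot2^j\rho\le5\cdot2^j\rho .
\]
The map $F\mapsto v^F$ is linear, with $\|v^F\|_\infty\le\|F\|_\infty$. Apply \eqref{eq:smooth} at $v^{F_n}$ and average over $j$. The first-order terms cancel. Using $q_j\le4^{-j}$ and then \eqref{eq:lip},
\begin{equation}\label{eq:mlmc}
\sum_jq_jJ(v^{\Phi_j})\le J(v^{F_n})+\tfrac{25}2(n+1)\Lambda\rho^2T\le J(v^F)+\tilde O(\rho^2T).
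\end{equation}

\paragraph{The price of each scale.} We claim that
\begin{equation}\label{eq:scale}
r^2\sqrt{TH(r)}\le\rho^4T\qquad\text{for all }r\in[\rho^2,\rho].
\end{equation}
Indeed $rT\ge\rho^2T>\Comp(\F)$, so one of the first two terms in \eqref{eq:comp} is at most $\rho^2T$. If it is the first, multiply by $r^2\le\rho^2$. If it is the second, square and divide by $T$.

At $r=r_j$, \eqref{eq:scale} reads $4^{-j}\sqrt{TH(r_j)}\le\rho^2T$. By Lemma~\ref{lem:finite},
\[
\E J(v)-\sum_jq_jJ(v^{\Phi_j})\le\sum_{j=0}^n4^{-j}\,\tilde O\Big(\sqrt{d_uTH(r_j)}+d_u\sqrt{d_yT}+4^jd_u\sqrt T\Big)
=\tilde O\big(\sqrt{d_u}\rho^2T+d_u\sqrt{d_yT}\big).
\]
For a known system only the first term is present. Together with \eqref{eq:mlmc} and $\rho^2T=\Comp(\F)+1$, this proves part (a).

\subsection{Costs on Which Exploration Does Not Pay}\label{app:hard}
Fix the system. Any signal sequence in $\B_{d_y}$ is realized by $e_t=s_t$ and $w_t=-BKs_t$, since zero inputs then keep the state at zero. Let $Z_t$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Given reference inputs $\bar v_t\in R\B_{d_u}$ and vectors $\psi_t\in\B_{d_u}$, define
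\begin{equation}\label{eq:hard}
c_t(y,u)=\frac\alpha2\|(y,u)-z_t(\bar v)\|^2-\ip{\psi_t}{u-Ky-\bar v_t}+Z_t .
\end{equation}
The Hessian is $\alpha I$ and $\|z_t(\bar v)\|\le2\kappa+\Gamma R$. So Assumption~\ref{a:cost} holds once $G_c$ exceeds a constant determined by $\alpha,\kappa,\gamma,R$. We draw the whole instance before the game. A lower bound on the average regret then holds for some fixed instance.

For comparator inputs $v^*$, write $\omega_t=v_t-\bar v_t$ and $\omega^*_t=v_t^*-\bar v_t$. By \eqref{eq:twosided},
\begin{equation}\label{eq:split}
\Reg\ge\underbrace{\sum_t\Big(\frac\mu2\|\omega_t\|^2-\ip{\psi_t}{\omega_t}\Big)}_{(\mathrm I)}+\underbrace{\sum_t\Big(\ip{\psi_t}{\omega_t^*}-\frac{\alpha\Gamma^2}2\|\omega_t^*\|^2\Big)}_{(\mathrm{II})}.
\end{equation}
The controller's inputs are unrestricted. Since $(\mathrm I)\ge\frac\mu4\sum_t\|\omega_t\|^2-T/\mu$, we may assume $\E\sum_t\|\omega_t\|^2<\infty$. The next lemma will give $\E(\mathrm I)\ge0$.

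\begin{lemma}\label{lem:explore}
Let $\theta$ be a uniform sign independent of the $Z_t$, and let $\Delta>0$. Let $\nu_t$ be fixed vectors with $\|\nu_t\|\le1$ and $\sum_t\|\nu_t\|^2\le\ell$. Suppose each $\omega_t$ is a function of the earlier observations $O_j=Z_j-\Delta\theta\ip{\nu_j}{\omega_j}$, $j<t$. Then
\[
\E\sum_t\Delta\theta\ip{\nu_t}{\omega_t}\le5\Delta^2\sqrt\ell\;\E\sum_t\|\omega_t\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\hat\theta_t=\E[\theta\mid O_{1:t-1}]$, a martingale started at zero. Given $O_{1:t-1}$, let $\tau_\pm$ be the probabilities of $\theta=\pm1$, and let $p_\pm$ be the corresponding densities of $O_t$. By Bayes' rule and $\tau_+p_++\tau_-p_-\ge\tau_+\tau_-(p_++p_-)$,
\[
\E[(\hat\theta_{t+1}-\hat\theta_t)^2\mid O_{1:t-1}]=4\tau_+^2\tau_-^2\int\frac{(p_+-p_-)^2}{\tau_+p_++\tau_-p_-}\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le2\int(\sqrt{p_+}-\sqrt{p_-})^2 .
\]
The functions $\sqrt{p_\pm}$ are translates of $\cos(\pi z/2)\mathbf 1_{|z|\le1}$, at distance at most $2\Delta\|\omega_t\|$ from each other. That function is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. So the right side is at most $2\pi^2\Delta^2\|\omega_t\|^2$.

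With $Q=\E\sum_t\|\omega_t\|^2$, it follows that $\E\hat\theta_t^2\le25\Delta^2Q$ for all $t$. By Cauchy--Schwarz,
\[
\E\sum_t\theta\ip{\nu_t}{\omega_t}=\E\sum_t\hat\theta_t\ip{\nu_t}{\omega_t}\le\sqrt{25\ell\Delta^2Q}\,\sqrt Q .\qedhere
\]
\end{proof}

\subsection{From Entropy to a Tree}
Radii with $r<1/T$ or $H(r)=0$ contribute at most $1$ to \eqref{eq:comp}, and the choice $\psi=0$, $\bar v=v^*$ always forces nonnegative regret. So fix $r\in[1/T,1]$ with $H(r)>0$.

For $x\in\B_{d_y}^h$, an \emph{episode} of $x$ consists of $2h$ rounds with signals $x_1,\dots,x_h,0,\dots,0$. When episodes are concatenated, the inputs of a policy $F$ during one of them depend only on its $x$. Denote them by $F[x]\in\R^{2hd_u}$. The $h$-th of these inputs is $F(x)$.

Let $\mathcal X$ be an $r/(4L)$-net of $\B_{d_y}^h$ for $\|\cdot\|_\infty$. Let $\mathcal Q$ be a Euclidean $1/(8T)$-net of $(R\B_{d_u})^{2h}$. By the volume bound, they can be chosen inside these sets with
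\[
\Xi:=\log(3|\mathcal X||\mathcal Q|^2)=\tilde O(h(d_u+d_y)).
\]

\begin{lemma}\label{lem:tree}
For $1\le k\le\lceil H(r)/\Xi\rceil$ there is a complete binary tree of depth $k$ with the following labels. Each internal node carries $x\in\mathcal X$ and $q^+,q^-\in\mathcal Q$ with $\|q^+-q^-\|\ge r/4$. Each path $\theta\in\{\pm1\}^k$ carries $F_\theta\in\F$ such that its $i$-th node $(x_i,q_i^\pm)$ satisfies $\|F_\theta[x_i]-q_i^{\theta_i}\|\le1/(8T)$ for all $i$.
\end{lemma}
\begin{proof}
We show by induction that any $r$-separated set $S$ with $|S|>e^{\Xi(k-1)}$ contains the policies of such a tree. For $k=0$ this only asks that $S$ be nonempty.

For $k\ge1$ we have $|S|\ge2$, so $S$ contains at least $|S|/3$ disjoint ordered pairs $(F^+,F^-)$. For each pair, Lipschitzness gives $x\in\mathcal X$ with $\|F^+(x)-F^-(x)\|>r/2$. Let $q^\pm\in\mathcal Q$ be closest to $F^\pm[x]$. Then $\|q^+-q^-\|\ge r/2-1/(4T)\ge r/4$. At least $|S|e^{-\Xi}$ pairs share the same triple $(x,q^+,q^-)$. Put this triple at the root, and apply the induction hypothesis to the first members and to the second members of these pairs.
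\end{proof}

\subsection{Lower Bound}
Set
\[
k=\min\Big\{\Big\lceil\frac{H(r)}\Xi\Big\rceil,\Big\lfloor\frac T{2h}\Big\rfloor\Big\},\qquad\ell=\Big\lfloor\frac T{2hk}\Big\rfloor,\qquad\Delta^2=\frac{\min\{1,\mu\}}{10\sqrt\ell},\qquad c_0=\frac1{2\alpha\Gamma^2}.
\]
Let $j_0=\tilde O(1)$ be the least nonnegative integer with $2^{-j_0}\sqrt{2h}R\le c_0\Delta$.

\paragraph{The instance.} Draw a uniform path $\theta$ in the tree of Lemma~\ref{lem:tree}. Independently, draw $\lambda$ uniformly from $\{1,\frac12,\dots,2^{-j_0}\}$. The comparator is $(1-\lambda)F^\circ+\lambda F_\theta$, which lies in $\F$. Block $i\le k$ consists of $\ell$ episodes of $x_i$. Put
\[
\bar q_i=(1-\lambda)F^\circ[x_i]+\lambda\frac{q_i^++q_i^-}2,\qquad\tilde q_i=\frac{q_i^+-q_i^-}2 .
\]
Then $r/8\le\|\tilde q_i\|\le\sqrt{2h}R$. In each episode of block $i$, the comparator's inputs are within $1/(8T)$ of $\bar q_i+\theta_i\lambda\tilde q_i$.

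Call block $i$ \emph{active} if $\lambda\|\tilde q_i\|\le c_0\Delta$. Use the costs \eqref{eq:hard}, where the values of $(\bar v,\psi)$ over one episode are
\[
\big(\bar q_i,\ \Delta\theta_i\tilde q_i/\|\tilde q_i\|\big)\ \text{ in an active block},\qquad\big(\bar q_i+\theta_i\lambda\tilde q_i,\ 0\big)\ \text{ in an inactive block}.
\]
After the last block, set $s_t=0$, $\psi_t=0$ and $\bar v_t=v_t^*$. In all cases $\bar v_t\in R\B_{d_u}$ and $\|\psi_t\|\le1$.

\paragraph{The controller gains nothing.} Rounds with $\psi_t=0$ contribute nonnegative terms to $(\mathrm I)$. For block $i$, condition on $\lambda$, on $\theta_{1:i-1}$, on the $Z_t$ of earlier blocks and on the controller's random seed. This determines the node and whether the block is active, and leaves $\theta_i$ uniform.

In an active block, $s_t$, $\bar v_t$ and $z_t(\bar v)$ are now fixed. Also $\psi_t=\Delta\theta_i\nu_t$ for fixed vectors with $\|\nu_t\|\le1$ and $\sum_t\|\nu_t\|^2=\ell$. Each $y_t$ is a fixed function of the controller's inputs, and each observed cost is such a function plus $Z_t-\Delta\theta_i\ip{\nu_t}{\omega_t}$. So Lemma~\ref{lem:explore} applies. Since $5\Delta^2\sqrt\ell\le\mu/2$, the block's expected contribution is nonnegative. Hence $\E(\mathrm I)\ge0$.

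\paragraph{The comparator gains.} Use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. An episode of an active block contributes to $(\mathrm{II})$ at least
\[
\Delta\lambda\|\tilde q_i\|-\alpha\Gamma^2\lambda^2\|\tilde q_i\|^2-O(1/T)\ge\tfrac12\Delta\lambda\|\tilde q_i\|-O(1/T).
\]
An episode of an inactive block contributes at least $-O(1/T)$, and the final rounds contribute zero.

For each node, the value $\lambda=2^{-j_0}$ makes its block active. The largest value that does so has $\lambda\|\tilde q_i\|\ge\min\{r/8,c_0\Delta/2\}$, and it is drawn with probability $1/(j_0+1)$. By \eqref{eq:split},
\[
\E[\Reg]\ge\frac{k\ell\Delta}{2(j_0+1)}\min\Big\{\frac r8,\frac{c_0\Delta}2\Big\}-O(1).
\]
Let $\bar H=\min\{H(r),T\}$. We have $k\ell\ge T/(4h)$, $\Delta=\Omega((hk/T)^{1/4})$ and $hk=\tilde\Omega(\bar H/(d_u+d_y))$. Therefore
\[
\E[\Reg]\ge\tilde\Omega\Big(\frac{\min\{rT^{3/4}\bar H^{1/4},\sqrt{T\bar H}\}}{h\sqrt{d_u+d_y}}\Big)-O(1).
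\]
The numerator is at least the minimum in \eqref{eq:comp}: this is clear if $\bar H=H(r)$, and otherwise it equals $rT$. Choosing $r$ within a factor $2$ of attaining the supremum proves part (b). \qed

\section{Proof of Theorem~\ref{thm:linear}}
\subsection{Upper Bound}
The bound $O(T)$ is automatic. Set
\[
k=\min\{d_y,T^{1/3}\},\qquad\eps^2=d_u\sqrt{k/T},\qquad\delta^2=\sqrt h\,\eps^2,\qquad\varpi=\eps/\sqrt{d_u},\qquad\zeta=\sqrt{kT}.
\]
It remains to prove regret $\tilde O(\delta^2T)$. If $3RD\delta>1$, playing zero achieves this. Otherwise run Lemma~\ref{lem:id} with accuracy $\eps$, which takes $T_0=\tilde O(d_u\sqrt T)$ rounds, and fix a good estimate $\hat G$ as in Appendix~\ref{app:id}.

\paragraph{Linear experts.} Let $\hat s=y-\hat G*v$, and define the observable features
\[
\phi_t=(\hat s_t,\dots,\hat s_{t-h+1},\ \varpi v_{t-1},\dots,\varpi v_{t-h-m}).
\]
Let $\mathcal K$ be the convex set of matrices $\Theta=[M^{[0]},\dots,M^{[h-1]},P^{[1]},\dots,P^{[h+m]}]$ with
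\[
\sum_j\|M^{[j]}\|_\op\le R,\qquad\sum_l\|P^{[l]}\|_F\le R\sqrt{d_u}.
\]
Every such matrix has $\|\Theta\|_F^2\le2d_uR^2$. The expert $\Theta$ advises $\Theta\phi_t$.

The sequence $\hat s=s+(G-\hat G)*v$ is $2\eps$-Lipschitz in $v$, and $\|\hat s_t\|\le1+2\eps D\le2$. So each expert is $3R\eps$-reactive, where $3R\eps\le1$, and its advice has norm at most $R+3R\eps D\le R+1$. To keep the inputs bounded when identification fails, the controller projects the advice onto $(D-1)\B_{d_u}$. For a good $\hat G$ this has no effect.

Given $M\in\mathcal M(h,R)$, complete it to a matrix $\Theta^*\in\mathcal K$ by setting
\[
P^{[l]}=\varpi^{-1}\sum_{i+j=l,\ 1\le i\le m,\ 0\le j<h}M^{[j]}(\hat G^{[i]}-G^{[i]}).
\]
The estimation error then cancels exactly:
\[
\Theta^*\phi_t=\sum_jM^{[j]}\Big(s_{t-j}+\sum_{i>m}G^{[i]}v_{t-j-i}\Big).
\]
This is within $RDT^{-2}$ of the input of $M$. By \eqref{eq:lip}, it suffices to compete with $b_t=\Theta^*\phi_t$.

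\paragraph{The base learner.} Number the turns of one copy by $i=1,2,\dots$, and write $\|X\|_V^2=\mathrm{tr}(XVX^\top)$. Start from $\Theta_1=0$ and $V_0=\zeta I$. After turn $i$, set $V_i=V_{i-1}+\phi_i\phi_i^\top$, and let $\Theta_{i+1}$ be the $\|\cdot\|_{V_i}$-projection of $\Theta_i-\frac2\mu\hat g_i\phi_i^\top V_i^{-1}$ onto $\mathcal K$. This is a convex program of polynomial size. With $X_i=\Theta_i-\Theta^*$,
\[
\|X_{i+1}\|_{V_i}^2\le\|X_i\|_{V_{i-1}}^2+\|X_i\phi_i\|^2-\frac4\mu\ip{\hat g_i}{X_i\phi_i}+\frac4{\mu^2}\|\hat g_i\|^2\phi_i^\top V_i^{-1}\phi_i .
\]
Sum over $i$, using $\phi_i^\top V_i^{-1}\phi_i\le\log(\det V_i/\det V_{i-1})$ \citep{hak}:
\[
\sum_i\Big[\ip{\hat g_i}{X_i\phi_i}-\frac\mu4\|X_i\phi_i\|^2\Big]\le\frac\mu2\zeta d_uR^2+\frac1\mu\Big(\frac{m\Lambda d_u}\delta\Big)^2\log\det\Big(I+\frac1\zeta\sum_i\phi_i\phi_i^\top\Big).
\]

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. By $\log\det(I+X)\le\mathrm{tr}X$, the block of past inputs contributes at most $(h+m)D^2\varpi^2T/\zeta=(h+m)D^2$ to the logarithm. The block of signals contributes at most
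\[
\min\{hd_y\log(1+4T),\ 4hT/\zeta\}=\tilde O(hk),
\]
because $T/\zeta=k$ when $k=T^{1/3}$. Summing over the $2m$ copies and applying Theorem~\ref{thm:bcom}(a), the regret is
\[
\tilde O\big(T_0+\zeta d_u+hkd_u^2/\delta^2+\delta^2T\big)=\tilde O\big(\sqrt h\,d_u\sqrt{kT}\big).
\]

\subsection{Lower Bound}
Now set $k=\min\{d_y,\lfloor T^{1/3}\rfloor\}$ and $\ell=\lfloor T/k\rfloor\ge k^2$. Put
\[
\Delta^2=\min\{1,\mu\}\cdot\min\Big\{\frac1{10\sqrt\ell},\frac1{d_u}\Big\},
\]
so that $\Delta(\sqrt{d_u}+\sqrt k)\le2$. Draw a uniform sign matrix $S\in\{\pm1\}^{d_u\times k}$. Use the costs \eqref{eq:hard} with $\bar v=0$. In the $i$-th block of $\ell$ rounds, let $s_t$ be the $i$-th standard basis vector, and let $\psi_t$ be $\Delta$ times the $i$-th column of $S$. After $k$ blocks, set $s_t=0$ and $\psi_t=0$.

The sum $(\mathrm I)$ splits over blocks $i$ and coordinates $j$. Condition on the controller's seed, the earlier blocks and all entries of $S$ except $S_{ji}$. Lemma~\ref{lem:explore} then applies to the $j$-th coordinates of $\omega_t$ in block $i$, with $\nu_t=1$. Hence $\E(\mathrm I)\ge0$.

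There is a universal constant $C_1$ with $\E\|S\|_\op\le C_1(\sqrt{d_u}+\sqrt k)$ \citep[Theorem 4.4.5]{vershynin}. So $\Delta\|S\|_\op\le4C_1$ with probability at least $\frac12$. Let $c_1=\min\{c_0,1/(4C_1)\}$. On this event, the policy with $M^{[0]}=c_1\Delta[S\ \ 0]$ and all other matrices zero belongs to $\mathcal M(h,R)$, and it gives $(\mathrm{II})\ge\frac12c_1k\ell d_u\Delta^2$. Off this event, the zero policy gives $(\mathrm{II})=0$. Since $k\ell\ge T/2$,
\[
\E[\Reg]\ge\frac{c_1}8Td_u\Delta^2=\Omega\big(\min\{d_u\sqrt{kT},T\}\big)=\Omega(\mathfrak r).\tag*{\qed}
\]

\end{document}
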